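# Differentiation Gives a Short Proof of the Cut Sampling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Karger's cut sampling theorem. Take a connected $n$-vertex unweighted graph with minimum cut $c$, and keep each edge independently with probability $p$. If $pc\ge(6+2\epsilon)(\ln n)/\epsilon^2$, then with probability at least $1-2/n$ every cut has between $1-\epsilon$ and $1+\epsilon$ times its expected value. The standard proof counts small cuts by analyzing a random process and then sums over cut sizes. We replace both steps by differentiating one generating function. The original statement has $6$ in place of $6+2\epsilon$ because of a misquoted Chernoff bound. We show that this version is false for every fixed $\epsilon\in(0,1]$, and that our proof gives the best possible exponent of $n$ in the failure probability at that sampling rate.

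## 1 Introduction

**1.1 Cuts and Skeletons.** Let $G$ be an undirected graph with vertex set $V$, having $n$ vertices and $m$ edges. Parallel edges are allowed and loops are not. For $S\subseteq V$, let $v(S)$ be the number of edges that *cross* $S$, meaning that they have exactly one end in $S$. A *cut* is an unordered pair $\{S,V\setminus S\}$ of non-empty sets, and its *value* is $v(S)$. The *skeleton* $G(p)$ keeps each edge of $G$ independently with probability $p$.

The main theorem of Karger [Kar94, Theorem 2.1] concerns a graph whose minimum cut has value $c$. It says that a sampling rate $p$ of order $(\log n)/(\epsilon^2c)$ suffices, with high probability, to keep all cuts within a factor $1\pm\epsilon$ of their expectations. The Chernoff bound handles any one cut. The difficulty is to add up the resulting bounds over exponentially many cuts.

**1.2 New Results.** Our contribution is a new way to do this addition. We consider

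$$Z_G(y)=\sum_{S\subseteq V}y^{\,n-2v(S)/c}.$$

Differentiation lowers the $n$ in the exponent by one, and so does contracting an edge. In fact $Z_G'$ is at most $n$ times the average of $Z$ over the single-edge contractions of $G$. Induction then gives $Z_G(y)\le(y+1)^n+(y-1)^n$ for $y\ge1$, and the case $y=n$ is the union bound we need.

Write $p=k/c$ and $h(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon$. We show that the probability that some cut is too small is at most $n^2e^{-\epsilon^2k/2}$, and the probability that some cut is too large is at most $n^2e^{-h(\epsilon)k}$. This implies the journal form of the theorem [Kar99a], which has $\epsilon\le1$, $k=3(d+2)(\ln n)/\epsilon^2$ and failure probability $O(n^{-d})$.

One constant in [Kar94] needs correction. That paper claims failure probability $O(1/n)$ at $k=6(\ln n)/\epsilon^2$, using $e^{-\epsilon^2\mu/2}$ as a two-sided tail bound for a binomial variable of mean $\mu$. Given that tail bound, our proof would yield the printed claim, with failure probability $1/n$. However, the bound is valid only for the lower tail. Section 3 shows that the printed claim fails for every fixed $\epsilon\in(0,1]$. Replacing $6$ by $6+2\epsilon$ repairs it. The corollary on approximate minimum cuts keeps its original constant.

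**1.3 Related Work.** The standard proof [Kar94, Kar99a] has two stages. The first shows that at most $n^{2\alpha}$ cuts have value at most $\alpha c$ [Kar93, KS96]. One contracts random edges until about $2\alpha$ vertices remain, picks a random cut of the result, and estimates a product of survival probabilities. When $2\alpha$ is not an integer, this estimate uses generalized binomial coefficients. The second stage converts the counts into a bound on the sum of the failure probabilities, by sorting the cuts or integrating by parts. Cuts can also be counted using Nash-Williams' tree packing theorem [Kar00], or, with a larger exponent, by uncrossing [BCW23].

The closest work bounds the sum without counting. If edges fail independently with probability $\rho$, leaving $R$ components, then $\sum_S\rho^{v(S)}=E[2^R]$. A comparison theorem going back to Lomonosov and Polesskii [LP72], which Karger [Kar99b] proves by coupling two contraction processes, shows that $R$ is stochastically largest for a cycle. This route to the sum is taken by Benczúr and Karger [BK15] for sampling and by Harris and Srinivasan [HS18, Section 3] for reliability. The inequality in our Lemma 2.1 also follows from that comparison theorem, so we claim only its proof as new. Induction over a single contraction appears in [HS18, GHLL22], where it verifies survival estimates suggested by heuristic differential equations.

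We use two facts about graphs, both taken from the analysis of the Contraction Algorithm [Kar93]: contraction creates no new cuts, and $m\ge nc/2$. We need no contraction process, stopping rule, product estimate, coupling, or grouping of cuts by size.

## 2 Randomized Sparsification

The Chernoff bound for a cut of value $\alpha c$ has the form $q^\alpha$, with the same $q$ for all cuts. The union bound is therefore a generating function for cut values, and we estimate that function directly.

**Lemma 2.1.** *Let $c>0$, and let $G$ be a graph on $n\ge1$ vertices in which every cut has value at least $c$. Then for all $y\ge1$,*

$$Z_G(y)=\sum_{S\subseteq V}y^{\,n-2v(S)/c}\;\le\;(y+1)^n+(y-1)^n.$$

*Proof.* We use induction on $n$, with $c$ fixed. For $n=1$ both sides equal $2y$. Let $n\ge2$. Both sides equal $2^n$ at $y=1$, so it suffices to compare derivatives.

For an edge $f$, form $G/f$ by merging the ends of $f$ and deleting loops. The vertex subsets of $G/f$ correspond to the sets $S$ that $f$ does not cross, and they have the same values $v(S)$. Hence the induction hypothesis applies to $G/f$, and each $S$ occurs in exactly $m-v(S)$ of the graphs $G/f$.

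Every degree in $G$ is at least $c$, so $2/c\ge n/m$. Thus $n-2v(S)/c\le\frac nm(m-v(S))$, and

$$
\begin{aligned}
Z_G'(y)&\le\frac nm\sum_{S}\bigl(m-v(S)\bigr)\,y^{\,n-1-2v(S)/c}\\
&=\frac nm\sum_f Z_{G/f}(y)\;\le\;n(y+1)^{n-1}+n(y-1)^{n-1}.\qquad\blacksquare
\end{aligned}
$$

The other ingredient is the Chernoff bound. We include its usual proof because the constants matter here.

**Lemma 2.2.** ([Che52]) *Let $X$ be a sum of independent random variables with values in $[0,1]$, let $\mu=E[X]$, and let $\epsilon>0$. Then*

$$\Pr[X<(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2},\qquad \Pr[X>(1+\epsilon)\mu]\le e^{-h(\epsilon)\mu}.$$

*Moreover, $\epsilon^2/(2+2\epsilon/3)\le h(\epsilon)<\epsilon^2/2$.*

*Proof.* Convexity gives $e^{tx}\le1+(e^t-1)x$ for $x\in[0,1]$, so $E[e^{tX}]\le e^{(e^t-1)\mu}$. Apply Markov's inequality to $e^{tX}$. For the upper tail take $t=\ln(1+\epsilon)$. For the lower tail take $t=-\epsilon$ and use $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$. The three functions in the last claim vanish at $0$ along with their first derivatives, and their second derivatives satisfy $(1+\epsilon/3)^{-3}\le(1+\epsilon)^{-1}<1$. $\blacksquare$

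We can now prove the sampling theorem.

**Theorem 2.1.** *Let $G$ have $n\ge2$ vertices and minimum cut $c>0$. Let $\epsilon>0$ and $p=k/c\in(0,1]$. Then in $G(p)$:*

*(a) the probability that some cut has less than $1-\epsilon$ times its expected value is at most $n^2e^{-\epsilon^2k/2}$;*

*(b) the probability that some cut has more than $1+\epsilon$ times its expected value is at most $n^2e^{-h(\epsilon)k}$.*

*In particular, if $k\ge(d+2)(2+2\epsilon/3)(\ln n)/\epsilon^2$, then each probability is at most $n^{-d}$. For $d=1$ this condition reads $k\ge(6+2\epsilon)(\ln n)/\epsilon^2$.*

*Proof.* Write the value of a cut $C$ in $G$ as $\alpha_Cc$, so that $\alpha_C\ge1$. Set $y=n$ in Lemma 2.1 and divide by $n^n$. The sets $\emptyset$ and $V$ contribute $1$ each, and every cut appears twice, so

$$2+2\sum_Cn^{-2\alpha_C}\le(1+1/n)^n+(1-1/n)^n<e+1<4.$$

Hence

$$\sum_Cn^{-2\alpha_C}<1.\tag{1}$$

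Let $q=e^{-\epsilon^2k/2}$ for (a), and $q=e^{-h(\epsilon)k}$ for (b). We may assume $n^2q\le1$, since otherwise there is nothing to prove. The cut $C$ has expected value $\alpha_Ck$ in $G(p)$, so by Lemma 2.2 it deviates in the given direction with probability at most $q^{\alpha_C}$. The probability that some cut does so is at most

$$\sum_Cq^{\alpha_C}=\sum_C(n^2q)^{\alpha_C}\,n^{-2\alpha_C}\le n^2q\sum_Cn^{-2\alpha_C}<n^2q.$$

The final assertion follows from the bounds on $h$ in Lemma 2.2. $\blacksquare$

This completes the proof of the main theorem. The consequence for minimum cuts [Kar94, Corollary 2.1] follows by Karger's argument.

**Corollary 2.1.** *In Theorem 2.1, let $\epsilon\le1$ and $k=54(\ln n)/\epsilon^2$. With probability at least $1-2/n$, every minimum cut of $G(p)$ has value at most $(1+\epsilon)c$ in $G$.*

*Proof.* Apply part (a) with $\epsilon/3$. Except with probability $1/n$, every cut keeps at least $1-\epsilon/3$ times its expected value. By Lemma 2.2, one fixed minimum cut of $G$ has sampled value at most $(1+\epsilon/3)pc$, except with probability $e^{-h(\epsilon/3)k}\le n^{-2}$. When both events hold, a minimum cut of $G(p)$ has value at most $c(1+\epsilon/3)/(1-\epsilon/3)\le(1+\epsilon)c$ in $G$. $\blacksquare$

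The same proof covers weights. In Lemma 2.1, give the edges non-negative weights, read $m$ and $v(S)$ as total weights, and multiply each term $Z_{G/f}$ by the weight of $f$. Now suppose that the edges of a graph receive independent random weights in $[0,1]$, and apply the lemma to the expected weights. We obtain (a) and (b) with $k>0$ the minimum expected cut value. This is the general setting of [Kar99a].

The cut counting bound, which was the input to the original proof, is now a by-product. A cut of value at most $\alpha c$ contributes at least $n^{-2\alpha}$ to (1). So there are fewer than $n^{2\alpha}$ such cuts, for every real $\alpha\ge1$.

## 3 The Sampling Constant

This section is not needed for the proof above. It explains why our statement differs from the printed one.

Take $k=6(\ln n)/\epsilon^2$, as in [Kar94], and put $\gamma=6h(\epsilon)/\epsilon^2$. Theorem 2.1 bounds the probability of a downward deviation by $1/n$, and that of an upward deviation by $n^{2-\gamma}$. By Lemma 2.2,

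$$3-\epsilon\le\frac{3}{1+\epsilon/3}\le\gamma<3.$$

Thus the printed $O(1/n)$ bound always holds for downward deviations, and it holds in both directions when $\epsilon=O(1/\log n)$. For fixed $\epsilon\le1$, the exponent $2-\gamma$ cannot be improved.

**Theorem 3.1.** *Fix $\epsilon\in(0,1]$. Let $G$ be an $n$-cycle with each edge replaced by a bundle of $n$ parallel edges, so that $c=2n$. Let $p=6(\ln n)/(\epsilon^2c)$. As $n\to\infty$, the probability that some cut of $G(p)$ exceeds $1+\epsilon$ times its expected value is $n^{2-\gamma+o(1)}$. In particular, it is not $O(1/n)$.*

*Proof.* The upper bound is Theorem 2.1(b). For the lower bound, note that the sampled bundle sizes are independent binomial variables with mean $\lambda=3(\ln n)/\epsilon^2$. Let $j=\lfloor(1+\epsilon)\lambda\rfloor+1$, and let $r$ be the probability that a given bundle keeps exactly $j$ edges. Since $j$ and $\lambda$ are $\Theta(\log n)$, Stirling's formula gives

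$$r=(1+o(1))\frac{e^{-\lambda}\lambda^j}{j!}=e^{-h(\epsilon)\lambda+O(\log\lambda)}=n^{-\gamma/2+o(1)}.$$

As $\gamma\ge9/4$, we have $nr\to0$. So the probability that exactly two bundles keep exactly $j$ edges is

$$\binom n2r^2(1-r)^{n-2}=n^{2-\gamma+o(1)}.$$

Those two bundles form a cut with expected value $2\lambda$ and sampled value $2j>(1+\epsilon)2\lambda$. $\blacksquare$

At $\epsilon=1$, for example, the failure probability is about $n^{-0.32}$. The correction does not affect the algorithms of [Kar94], which need only $k=\Theta((\log n)/\epsilon^2)$.

## 4 Conclusion

Apart from the Chernoff bound, the cut sampling theorem rests on the single inequality $Z_G'\le\frac nm\sum_fZ_{G/f}$. The resulting estimate in Lemma 2.1 is sharp. For a cycle, $c=2$ and the sets of crossing edges are exactly the edge sets of even size, so equality holds for every $y$. It would be interesting to know whether a similar differential inequality can shorten the analysis of non-uniform sampling [BK15], in which different edges are rescaled by different amounts.

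## References

[BCW23] C. Beideman, K. Chandrasekaran, and W. Wang. Approximate minimum cuts and their enumeration. In *Symposium on Simplicity in Algorithms*, 2023. arXiv:2211.16747.

[BK15] A. A. Benczúr and D. R. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM Journal on Computing*, 44(2), 2015.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 1952.

[GHLL22] A. Gupta, D. G. Harris, E. Lee, and J. Li. Optimal bounds for the $k$-cut problem. *Journal of the ACM*, 69(1), 2022. arXiv:2005.08301.

[HS18] D. G. Harris and A. Srinivasan. Improved bounds and algorithms for graph cuts and network reliability. *Random Structures & Algorithms*, 52(1), 2018. arXiv:1602.08730.

[Kar93] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *Proc. 4th ACM-SIAM Symposium on Discrete Algorithms*, 1993.

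[Kar94] D. R. Karger. Using randomized sparsification to approximate minimum cuts. In *Proc. 5th ACM-SIAM Symposium on Discrete Algorithms*, 1994.

[Kar99a] D. R. Karger. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24(2), 1999.

[Kar99b] D. R. Karger. A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. *SIAM Journal on Computing*, 29(2), 1999.

[Kar00] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1), 2000.

[KS96] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 43(4), 1996.

[LP72] M. V. Lomonosov and V. P. Polesskii. Lower bound of network reliability. *Problems of Information Transmission*, 8, 1972.
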